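# TWIN: The Bit Cost of Lossless Fast–Slow Training

Claude

*Autonomous unpublished manuscript*

## Abstract

DUO transmits every gradient twice: a low-precision copy on the critical path, and a high-precision copy hidden behind computation. Its experiments show almost no loss of accuracy. We study what it costs to lose nothing at all. We assume bounded gradients and forward weights that are stochastically rounded to a fixed grid. A protocol is *lossless* if, on all data, the whole sequence of forward weights has the same law as with exact gradients.

We introduce **TWIN** (*Tangents With Interval Nesting*). Given an exact slow path, TWIN is lossless for every coordinatewise Lipschitz optimizer. It uses one critical-path round, whose rate depends only on the optimizer's one-step sensitivity relative to the grid.

We then determine the optimal total rate for smooth, fading-memory optimizers with a nonlinear steady-state response. These include Adam with a constant learning rate, $\beta_1^2<\beta_2$, and no bias correction or weight decay. Consider $T$ steps, a fixed number $n\ge2$ of broadcasting workers, dimension at most $2^{T^{o(1)}}$, and worst-case adaptive data. For total-variation error $\varepsilon\to0$, the optimal number of bits per worker, coordinate and step is
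$$\tfrac34\log_2T+\tfrac14\log_2\min\{T,\log_2(1/\varepsilon)\}\pm o(\log T).$$
In particular, exact losslessness costs $(1+o(1))\log_2T$ bits, and only $O(1)$ of them need to be on the critical path. The lower bound covers all interactive protocols.

## 1 Introduction

Gradient compression is usually justified by a convergence theorem for SGD, while language models are usually trained with Adam. Error feedback repairs compression for SGD [3], but Tang et al. [4] observed that its cancellation argument fails for Adam. Moreover, two methods with the same convergence rate can produce different models, so each compressed training recipe has to be validated again.

Jia et al. [1] proposed DUO to remove this risk. DUO applies a compressed gradient immediately. One step later it rolls the optimizer back and applies the exact gradient, which has meanwhile travelled in the background. Its validation loss is close to the uncompressed baseline even with one or zero fast bits. Its theory gives an $O(1/\sqrt T)$ rate for SGD. It does not say whether the remaining gap can be closed, or how precise the second transmission has to be.

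*How many bits are needed, and how many of them are urgent, for compression to have no effect on training?* We answer this in the model of Section 2. Our contributions are the following.

- **An exact fast path.** With DUO's exact slow path, a single low-precision round reproduces the law of the run for any coordinatewise Lipschitz optimizer. For SGD its rate is within three bits of optimal (Theorem 4.2).
- **The optimal total rate.** For a class of optimizers containing Adam in form (4) below, we find the leading term of the rate at every vanishing error level, in subexponential dimension. It rises from $\frac34\log T$ at error $1/T$ to $\log T$ at error zero (Theorems 4.5 and 4.6). High-precision traffic is therefore necessary, and almost all of it can be deferred.
- **A nonlinear anti-concentration inequality.** We bound from below the fluctuations of a curved polynomial of a sum of two independent vectors, down to exponentially small probabilities (Theorem 4.8).

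## 2 Background and Motivation

### 2.1 Fast–Slow Training

There are $n$ workers, $d$ coordinates and $T$ steps. Logarithms are to base 2. At step $t$, worker $p$ obtains a gradient $g_{t,p}\in[-1,1]^d$. The *reference run* is
$$\bar g_t=\tfrac1n\textstyle\sum_p g_{t,p},\qquad w_t=\mathrm{Optimizer}(\bar g_1,\dots,\bar g_t),\tag{1}$$
$$\tilde w_{t,j}=h\lfloor w_{t,j}/h+U_{t,j}\rfloor,\tag{2}$$
where the $U_{t,j}$ are independent and uniform on $[0,1)$. Here $w_t$ is the master copy and $\tilde w_t$ is used in the forward pass. The initial weights $w_0=\tilde w_0\in h\mathbb Z^d$ are public. Equation (2) is the stochastic weight-difference quantization of SDP4Bit [2] and DUO, with a fixed scale $h$.

A *data source* is any rule that specifies the $g_{t,p}$ as functions of $\tilde w_0,\dots,\tilde w_{t-1}$. Random data are mixtures of such rules. No convexity or smoothness of a loss is assumed.

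A *protocol* writes bits on a blackboard that all workers read, and it may use public randomness. The blackboard and this randomness determine who speaks next, when a phase ends, and the forward weights. This covers point-to-point schemes whose messages determine the forward weights. Step $t$ has two phases:

1. The **slow phase** runs before the $g_{t,p}$ are available, so it can overlap with their computation.
2. The **fast phase** runs afterwards and ends with $\tilde w_t$.

The *total rate* is the expected number of bits divided by $ndT$, for the worst data source. The *fast rate* counts only the fast phases.

A protocol is **$\varepsilon$-lossless** if, for every data source, the law of $(\tilde w_1,\dots,\tilde w_T)$ is within total variation $\varepsilon$ of the reference law. Equivalently, no $[0,1]$-valued evaluation of these weights changes in expectation by more than $\varepsilon$. *Lossless* means $\varepsilon=0$.

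### 2.2 Fading-Memory Optimizers

Fix $\rho\in(0,1)$. Let $\mathcal H$ be the Hilbert space with norm $\|G\|^2=\sum_{k\ge0}\rho^{2k}G(k)^2$, and let $Q=[-1,1]^{\mathbb N}\subset\mathcal H$. For one coordinate, the *history* is $G_t=(\bar g_t,\dots,\bar g_1,0,\dots)\in Q$. A fading-memory optimizer updates every coordinate by
$$w_t=w_{t-1}+u(G_t).\tag{3}$$
Adam with a constant learning rate, and without bias correction or weight decay, has $\rho=\sqrt{\beta_2}$ and
$$u(G)=-\eta\,\frac{(1-\beta_1)\sum_k\beta_1^kG(k)}{\sqrt{1-\beta_2}\,\|G\|+\epsilon_A},\qquad \epsilon_A>0.\tag{4}$$

### 2.3 Earlier Approaches

**Lossless communication.** ZipCCL [5] exploits redundancy in floating-point exponents. PULSESync [6] sends only the weights whose rounded values have changed. Both reconstruct a tensor that the sender already holds. The closest work to our upper bound is that of Hegazy et al. [7], who give a compressed average an exactly prescribed error law, such as a Gaussian. Their mechanisms simulate a noisy linear aggregate. In our problem the noiseless averages pass through a nonlinear optimizer with memory before any randomness is added.

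**Lower bounds.** The obstruction in [4] concerns one compensation rule. For general protocols, the closest results are the gap-Hamming bounds of Chakrabarti and Regev [8] and of Rao and Yehudayoff [9]. They use anti-concentration of inner products on large product sets and give a constant number of bits per input. Abelson [10] bounds the number of smooth real-valued messages by the rank of a mixed Hessian. We need a bound on bits for nonlinear functions, with the right dependence on dimension, precision and failure probability together.

### 2.4 Motivation

After DUO's rollback, the fast gradient influences training only through the rounded forward weights. Those weights are random anyway, which suggests absorbing the fast error into the rounding.

The slow path has a harder task. By watching the forward weights for about $T$ steps, one can locate a master weight to within about $h/T$. Sending $b$ digits per gradient leaves an error of order $4^{-b}$ per step once the first-order error is corrected. These errors typically add up to $\sqrt T\,4^{-b}$, and at worst to $T4^{-b}$. Setting these equal to $1/T$ predicts the rates $\frac34\log T$ and $\log T$.

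## 3 The TWIN Framework

TWIN combines a rounding rule (Section 3.1), a tracker for the master weights (Section 3.2), and a message schedule (Section 3.3). It treats each coordinate separately, with independent randomness.

The first $k$ *digits* of $y\in[-1,1]$ name its dyadic cell of length $2^{1-k}$. They cost $k$ bits, and the cell's midpoint is within $2^{-k}$ of $y$.

### 3.1 Nested-Interval Rounding

Take $h=1$ as the unit and fix $\lambda>0$. Suppose that *centers* $c_0,c_1,\dots$ satisfy
$$|c_k-w|\le\lambda2^{-k-1}.\tag{5}$$
Let $I_0$ be the closed interval of length $\lambda$ centered at $c_0$. To obtain $I_k$, take the closed interval of length $\lambda2^{-k}$ centered at $c_k$ and translate it as little as possible into $I_{k-1}$. Define
$$J_k=[\max I_k,\ 1+\min I_k),\qquad J_{-1}=\emptyset,$$
where an interval with reversed endpoints is empty.

Before seeing the centers, draw a *level* $\kappa\ge0$ with $\Pr(\kappa>k)=\min\{1,\lambda2^{-k}\}$. Then draw $Y$ uniformly from $J_\kappa\setminus J_{\kappa-1}$ and output $\lfloor Y\rfloor$. Only $c_0,\dots,c_\kappa$ are used. The expected level is
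$$\psi(\lambda)=\sum_{k\ge0}\min\{1,\lambda2^{-k}\},$$
which equals $2\lambda$ for $\lambda\le1$ and is at most $\log\lambda+2$ for $\lambda\ge1$.

This rule is an instance of the mixture decompositions used in perfect simulation [11, 12]. Ziv's correct-rounding strategy [13] refines a value after finding it ambiguous. Here the precision is drawn in advance, so one round suffices.

### 3.2 Tangent Tracking

Fix an integer $K$ with $\rho^K\le1/2$, and put $\ell=\lceil\log^2T\rceil$. A *window of depth $k$ at step $t$* consists of $k$ digits of each worker's last $Kk$ gradients up to step $t$. It costs at most $Kk^2$ bits per worker. With older entries set to zero, it determines $G_t$ to within $O(2^{-k})$.

Every worker sends $b$ digits of each gradient on the slow path. Let $G_{t,p}$ be its own history, $\hat G_{t,p}$ the rounded version, and $\hat G_t$ the average of the rounded versions. The *tangent value* is
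$$B_t=u(\hat G_t)+\frac1n\sum_p\langle\nabla u(\hat G_t),\,G_{t,p}-\hat G_{t,p}\rangle .$$

With probability $1/\ell$, step $t$ is *audited*. The workers then send a window of depth $\lceil3\log T\rceil$, and $B_t'$ denotes the value of $u$ on it. Put $\xi_t=\ell$ on audited steps and $\xi_t=0$ otherwise. The tracker is
$$\hat w_t=w_0+\sum_{i\le t}\big[(1-\xi_i)B_i+\xi_iB_i'\big].\tag{6}$$
It equals a public number plus the average of the *shares*
$$z_{t,p}=\sum_{i\le t}(1-\xi_i)\langle\nabla u(\hat G_i),\,G_{i,p}-\hat G_{i,p}\rangle,$$
and worker $p$ can compute its own share.

### 3.3 Message Schedule

Let $\Lambda>0$ be a Lipschitz constant of $u$ in the newest gradient, and put $\lambda=2\Lambda/h$. Let $k_1=\lceil\log(T\log T)\rceil$, and let $C_0$ be a large integer constant.

**Algorithm 1** Step $t$ of TWIN

1. Draw a public level $\kappa$ with parameter $2\lambda$.
2. *Slow.* Send $b$ digits of $g_{t-1,p}$, and audit step $t-1$ with probability $1/\ell$.
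3. *Slow.* Send the change in the integer part of the share $z_{t-1,p}$, and $\kappa+C_0$ bits of its fractional part. Send a window of depth $\kappa+C_0$ at step $t-1$.
4. *Slow.* If $\kappa>k_1$, send $\kappa+\lceil\log T\rceil+C_0$ digits of every past gradient.
5. *Fast.* Send $\kappa$ digits of $g_{t,p}$.
6. Compute $c_0,\dots,c_\kappa$ and apply nested-interval rounding with parameter $2\lambda$.

Lines 2–4 are skipped at $t=1$. The center $c_k$ uses exactly the digits that would be sent if $\kappa=k$, so its value does not depend on $\kappa$.

- For $k\le k_1$, it is the resulting estimate of $\hat w_{t-1}$ plus the value of $u$ on the resulting estimate of $G_t$.
- For $k>k_1$, it is obtained by running the optimizer on the digits of lines 4 and 5.

## 4 Theoretical Analysis

We first treat the fast path alone, and then count all communication. The proofs are in Appendix A.

### 4.1 Exact Rounding from Inexact Gradients

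**Lemma 4.1.** *Under (5), the variable $Y$ is uniform on $[w,w+1]$.*

**Theorem 4.2 (Fast rate).** *Suppose the slow path delivers past gradients exactly. Let $w_{t,j}$ be any function of $\bar g_1,\dots,\bar g_{t-1}$ and the scalar $\bar g_{t,j}$ that is $\Lambda$-Lipschitz in this scalar, and put $\lambda=2\Lambda/h$. Then there is a lossless protocol with one fast round and fast rate $\psi(\lambda)$. For SGD with learning rate $\Lambda$, every lossless protocol has fast rate at least $\log\lambda-1$.*

This protocol has DUO's communication pattern, since only the owner of a shard needs its digits. It permits learning-rate schedules, bias correction and weight decay. When $\lambda<1$, a coordinate needs no fast gradient bits with probability $1-\lambda$.

### 4.2 Communication Analysis

**Assumption 4.3 (Smooth fading memory).** The optimizer has the form (3) with $u(0)=0$. The function $u$ is differentiable on $\mathcal H$, and its gradient is Lipschitz on $Q$.

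**Assumption 4.4 (Nonlinear steady state).** Let $\phi(\gamma)=u(\gamma\mathbf 1)$ be the update under a constant gradient. For some $\gamma\in(-1,1)$, the function $u$ is $C^\infty$ near $\gamma\mathbf 1$ and $\phi''(\gamma)\ne0$.

Adam (4) satisfies both assumptions when $\beta_1^2<\beta_2$. Its numerator is then a bounded linear functional. For $a>0$, the map $G\mapsto G/(\|G\|+a)$ has a Lipschitz derivative and is smooth away from $0$. Finally, $\phi(\gamma)=-\eta\gamma/(|\gamma|+\epsilon_A)$. RMSProp is the case $\beta_1=0$.

From now on $u,\rho,\Lambda,h,n$ are fixed and $T\to\infty$. Constants may depend on these fixed quantities, but not on $T$, $d$ or $\varepsilon$. We set $\log(1/0)=\infty$.

**Theorem 4.5 (Upper bound).** *Under Assumption 4.3, for large $T$, every $d$ and every $\varepsilon\in[0,1)$, TWIN with a suitable $b$ is $\varepsilon$-lossless. It has one fast round, fast rate $\psi(2\lambda)$, and total rate at most*
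$$\tfrac34\log T+\tfrac14\log\min\{T,\log(2d/\varepsilon)\}+O(\log\log T).$$

**Theorem 4.6 (Lower bound).** *Let Assumptions 4.3 and 4.4 hold, let $n\ge2$, and let $\varepsilon=\varepsilon_T\to0$. In any dimension, every $\varepsilon$-lossless protocol has total rate at least*
$$\tfrac34\log T+\tfrac14\log\min\{T,\log(1/\varepsilon)\}-o(\log T).$$

**Corollary 4.7.** *In the setting of Theorem 4.6, the two bounds agree up to $o(\log T)$ whenever $\log d\le T^{o(1)}$ or $\varepsilon=0$. In particular, under either condition:*

| Error $\varepsilon$ | Optimal total rate | Fast rate achieved with it |
|---|---|---|
| $1/T$ | $(\frac34+o(1))\log T$ | $\psi(2\lambda)$ |
| $2^{-T^a}$, $0<a<1$ | $(\frac{3+a}4+o(1))\log T$ | $\psi(2\lambda)$ |
| $0$ | $(1+o(1))\log T$ | $\psi(2\lambda)$ |

Some nonlinearity is necessary for the lower bound. For SGD the tangent is exact, so one can take $b=0$, $\xi_t=0$ and $k_1=\infty$. The total rate is then $O(1)$.

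### 4.3 Anti-Concentration on Product Measures

The workers' inputs remain independent after conditioning on a transcript. The lower bound therefore reduces to the following inequality.

**Theorem 4.8.** *Let $P$ be a polynomial of degree at most $q$ on $\mathbb R^m$. Suppose $P(x+y)$ is a sum of $k$ products of a polynomial in $x$ and a polynomial in $y$. Let $\Omega$ be a compact set on which $P$ varies by at most $V$ and, for some $\nu>0$,*
$$\|\nabla P(z)-\nabla P(z')\|\ge\nu\|z-z'\|.$$
*Let $X,Y$ be independent, with densities at most $M_X,M_Y$, and with $X+Y\in\Omega$ almost surely. Put $r=\nu/\big(q(M_XM_Y)^{1/m}\big)$. If $\Pr(|P(X+Y)-v|>D)\le\varepsilon'\le1/2$ for some $v$, then, with an absolute constant $c>0$:*

*(a) $D\ge c\,r\sqrt m$;*

*(b) $D+V\big(\varepsilon'e^{m\theta^2}\big)^{1/2}\ge c\,\theta\,r\,m\sqrt{m/k}$ for every $\theta\in(0,1]$.*

For $P(z)=\|z\|^2$, part (a) is a gap-Hamming-type estimate [8]. For the same $P$, part (b) with $\varepsilon'=0$ gives a volume-product bound of Blaschke–Santaló order. The proof uses a form of Busemann's random simplex inequality [14]. It also uses the connection between low rank and large discrepancy familiar from work on the log-rank conjecture [15].

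## 5 Conclusion

With stochastically rounded forward weights, the fast–slow design can preserve the law of a training run exactly. For Adam in form (4), doing so takes $(1+o(1))\log T$ bits per worker, coordinate and step, and only a constant number of them are urgent.

The total-rate results are asymptotic and worst-case, and the lower bound uses data that react to earlier forward weights. It concerns reproducing a run, not attaining a given loss. Theorem 4.5 counts only communication, and its workers store their past gradients. Adaptive quantization scales and clipping by the current global gradient norm are not covered. We report no experiments.

## A Proofs

We use three classical results without proof.

- **Bézout.** A system of $m$ real polynomial equations of degree at most $q$ in $m$ unknowns has at most $q^m$ solutions with nonsingular Jacobian.
- **Grothendieck factorization** [16]. For a real matrix $A$, let $\|A\|_{\infty\to1}$ be the maximum of $x^\top Ay$ over sign vectors. There are probability vectors $\pi,\pi'$ such that $A_{ij}=\sqrt{\pi_i}\,C_{ij}\sqrt{\pi'_j}$ with $\|C\|_{\rm op}\le2\|A\|_{\infty\to1}$.
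- **Szegő** [17]. The empirical eigenvalue distribution of the $N\times N$ Toeplitz matrix with real continuous symbol $\sigma$ converges weakly to the law of $\sigma(\omega)$, where $\omega$ is uniform on $[0,2\pi]$.

### A.1 Proofs of Lemma 4.1 and Theorem 4.2

**The lemma.** The interval $I_k$ contains the intersection of $I_{k-1}$ with the untranslated interval. By induction, $w\in I_k$ for all $k$. The $I_k$ are nested and shrink to $w$, so the $J_k$ increase to $[w,w+1]$ up to endpoints. Their lengths are $(1-\lambda2^{-k})_+=\Pr(\kappa\le k)$. Hence $J_k\setminus J_{k-1}$ has length $\Pr(\kappa=k)$, and $Y$ has density 1 on it. ∎

**Upper bound.** Let $c_k$ be the value of $w_{t,j}$ computed from the exact past and $k$ digits of each current gradient. Its error is at most $\Lambda2^{-k}=h\lambda2^{-k-1}$. Each worker sends $\kappa$ digits. By Lemma 4.1, conditionally on the past and on the current gradients, the output coordinates are independent and have law (2). Induction on $t$ gives losslessness.

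**Lower bound.** Take all gradient entries independent and uniform on $[-1,1]$. Fix $t$, and condition on the public randomness and the earlier gradients. The inputs producing a given fast transcript form a product of $n$ sets, one per worker.

For a transcript of positive probability, let $l_{p,j}$ be the length of the essential range of $g_{t,p,j}$ on this product. Losslessness forces $|\tilde w_{t,j}-w_{t,j}|<h$ almost surely. Essential suprema and infima add for independent variables, so $(\Lambda/n)\sum_pl_{p,j}\le2h$. By the AM–GM inequality, the transcript has probability at most
$$\prod_{p,j}(l_{p,j}/2)\le(2/\lambda)^{nd}.$$
The transcripts are prefix-free, so their expected length is at least their entropy. That entropy is at least $nd\log(\lambda/2)$. ∎

### A.2 Proof of Theorem 4.5

Put $s=\min\{T,\log(2d/\varepsilon)\}$ and $\zeta=\Lambda2^{-k_1-1}$. For a large constant $C_1$, let $b$ be the least integer with
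$$4^b\ge C_1\ell\sqrt{Ts}/\zeta .$$
Then $b=\frac34\log T+\frac14\log s+O(\log\log T)$.

**Tracking error.** Assumption 4.3 gives $|B_t-u(G_t)|\le C4^{-b}$ and, on audited steps, $|B_t'-u(G_t)|\le CT^{-3}$. By (6),
$$\hat w_t-w_t=\sum_{i\le t}(1-\xi_i)(B_i-u(G_i))+\sum_{i\le t}\xi_i(B_i'-u(G_i)).$$
The second sum has absolute value at most $C\ell T^{-2}\le\zeta/2$. The first is a martingale, because $\xi_i$ has mean 1 and is drawn after the gradients of step $i$. Its increments are bounded by $C\ell4^{-b}$.

If $s=T$, the first sum is surely at most $\zeta/2$ in absolute value. Otherwise, the maximal Azuma inequality bounds the probability that it ever exceeds $\zeta/2$ by $2\cdot2^{-s}=\varepsilon/d$. Thus, except with probability $\varepsilon$,
$$|\hat w_t-w_t|\le\zeta\quad\text{at all steps and coordinates.}\tag{7}$$

**Losslessness.** Suppose (7) holds at step $t-1$. For $k\le k_1$,
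$$|c_k-w_t|\le\zeta+\Lambda2^{-k}+C2^{-k-C_0}\le2\Lambda2^{-k}.$$
For $k>k_1$, the error is at most $\Lambda2^{-k}+CT2^{-k-\log T-C_0}\le2\Lambda2^{-k}$. So (5) holds in grid units with parameter $2\lambda$.

Neither the centers nor the validity of (7) at step $t-1$ depend on the levels of step $t$. By Lemma 4.1, the step has exactly the reference conditional law. We can therefore couple the protocol with the reference run so that they agree until (7) first fails. Their total variation distance is at most $\varepsilon$.

**Rate.** Line 2 costs $b+O(1)$ bits in expectation. A share changes by at most $C\ell2^{-b}\le1$ per step, and $\mathbb E\kappa^2=O(1)$, so line 3 costs $O(1)$. Line 4 costs
$$\sum_{k>k_1}O(2^{-k})\,T(k+\log T+C_0+1)=O(1).$$
Line 5 costs $\psi(2\lambda)$. ∎

### A.3 Proof of Theorem 4.8

The first lemma is a weak form of the random simplex inequality [14]. We include a short proof.

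**Lemma A.1.** *If $Z_1,\dots,Z_m\in\mathbb R^m$ are i.i.d. with density at most $M$, then $\mathbb E|\det(Z_1,\dots,Z_m)|\ge(\sqrt m/67)^m/M$.*

*Proof.* Take i.i.d. copies $Z_0,\dots,Z_{4m-1}$ and put $S=\sum_{i\ge1}Z_iZ_i^\top$. The $4m$ numbers $Z_i^\top(S+Z_0Z_0^\top)^{-1}Z_i$ are exchangeable and sum to $m$. So the one with $i=0$ is at most $1/2$ with probability at least $1/2$. By the Sherman–Morrison formula, this event is $Z_0^\top S^{-1}Z_0\le1$.

The unit ball has volume at most $(2\pi e/m)^{m/2}$, so
$$\tfrac12\le M(2\pi e/m)^{m/2}\,\mathbb E\sqrt{\det S}.$$
By Cauchy–Binet, $\mathbb E\sqrt{\det S}\le2^{4m-1}\mathbb E|\det(Z_1,\dots,Z_m)|$. Finally, $16\sqrt{2\pi e}<67$. ∎

**Lemma A.2.** *Let $P,X,Y,r$ be as in Theorem 4.8, and let $\alpha,\alpha'$ be measurable functions. If $|P(X+Y)-\alpha(X)-\alpha'(Y)|\le D$ with probability at least $1/2$, then $D\ge r\sqrt m/2144$.*

*Proof.* Let $S$ be the set of pairs $(x,y)$ that satisfy this inequality and have $x+y\in\Omega$. Put $p(x)=\Pr((x,Y)\in S)$. Take independent copies $Y_0,\dots,Y_m$ of $Y$, and define
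$$\Phi(x)=\big(P(x+Y_i)-P(x+Y_0)\big)_{i=1}^m,\qquad \Gamma=\mathbb E\Big[|\det\Phi'(X)|\prod_{i=0}^m\mathbf 1_S(X,Y_i)\Big].$$

First fix the $Y_i$. The points $x$ for which all indicators equal 1 are mapped by $\Phi$ into a cube of side $4D$. The area formula and Bézout's bound give
$$\Gamma\le M_X(4qD)^m .$$

Now fix $X=x$ with $p(x)>0$. All indicators equal 1 with probability $p(x)^{m+1}$. Conditionally on this event and on $Y_0$, the rows $\nabla P(x+Y_i)-\nabla P(x+Y_0)$ of $\Phi'(x)$ are i.i.d. Since $\nabla P$ expands distances by $\nu$, their density is at most $M_Y/(p(x)\nu^m)$. Lemma A.1 and Jensen's inequality give
$$\Gamma\ge\frac{\mathbb E\,p(X)^{m+2}}{M_Y}\Big(\frac{\nu\sqrt m}{67}\Big)^m\ge\frac{8^{-m}}{M_Y}\Big(\frac{\nu\sqrt m}{67}\Big)^m.$$
Comparing the two bounds proves the lemma. ∎

Part (a) of the theorem is the case $\alpha=v$, $\alpha'=0$.

**Lemma A.3.** *Let $P,X,Y,r,k$ be as in Theorem 4.8. There are functions $\chi,\chi'$ with values in $[-1,1]$ such that $\mathbb E\chi(X)=\mathbb E\chi'(Y)=0$ and*
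$$\mathbb E[P(X+Y)\chi(X)\chi'(Y)]\ge c\,r\sqrt{m/k}.$$

*Proof.* The variables $X$ and $Y$ are bounded, since they are independent and have a bounded sum. Center each factor in the decomposition of $P(x+y)$. This gives a kernel of rank at most $k$, with zero row and column means, of the form
$$\mathcal K(x,y)=P(x+y)-\alpha(x)-\alpha'(y).$$
Lemma A.2 and Markov's inequality give $\mathbb E|\mathcal K|\ge r\sqrt m/4288$.

Choose finite partitions of the supports of $X$ and $Y$. Let $A_{ij}$ be the integral of $\mathcal K$ over the product of cells $i$ and $j$, with respect to the law of $(X,Y)$. Then $A$ has rank at most $k$. For fine enough partitions, $\sum|A_{ij}|\ge\frac23\mathbb E|\mathcal K|$.

In the Grothendieck factorization of $A$, set to zero the rows and columns of $C$ that have zero weight. Then $C$ also has rank at most $k$. By Cauchy–Schwarz,
$$\sum_{i,j}|A_{ij}|\le\|C\|_F\le2\sqrt k\,\|A\|_{\infty\to1}.$$
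So there are sign functions $f,f'$ with $\mathbb E[\mathcal Kff']\ge\mathbb E|\mathcal K|/(3\sqrt k)$. Take $\chi=(f-\mathbb Ef)/2$ and $\chi'=(f'-\mathbb Ef')/2$. Then $\mathbb E[P\chi\chi']=\mathbb E[\mathcal Kff']/4$. ∎

**Proof of part (b).** Let $\pi_0,\pi_0'$ be the laws of $X,Y$. For $i=1,\dots,m$, apply Lemma A.3 to the current pair of laws. Then draw signs $\sigma_i,\sigma_i'$ and set
$$\pi_i=(1+\sigma_i\chi)\pi_{i-1},\qquad\pi_i'=(1+\sigma_i'\chi')\pi'_{i-1}.$$
These are probability measures, bounded by $2^m\pi_0$ and $2^m\pi'_0$. So the lemma applies at every stage with $r/4$ in place of $r$. At the end, draw $(X,Y)$ from $\pi_m\times\pi_m'$.

Let $\mathbb Q_\theta$ be the law of this experiment when the sign pairs are independent, with probabilities $(1+\theta\sigma\sigma')/4$. Under $\mathbb Q_0$, the measure $\pi_i\times\pi_i'$ is a martingale, so $(X,Y)$ has its original law. Under $\mathbb Q_\theta$, each sign has mean zero and their product has mean $\theta$. Each stage therefore raises the expected value of $P(X+Y)$ by at least $\theta c(r/4)\sqrt{m/k}$. Hence
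$$\mathbb E_\theta P(X+Y)-\mathbb E_0P(X+Y)\ge\tfrac c4\,\theta rm\sqrt{m/k}.\tag{8}$$

The likelihood ratio $\prod_i(1+\theta\sigma_i\sigma_i')$ has second moment $(1+\theta^2)^m$ under $\mathbb Q_0$. By Cauchy–Schwarz,
$$\mathbb Q_\theta(|P(X+Y)-v|>D)\le(\varepsilon'e^{m\theta^2})^{1/2},$$
and the same bound holds under $\mathbb Q_0$. Also, $|P-v|\le D+V$ on $\Omega$. So both means in (8) lie within $D+V(\varepsilon'e^{m\theta^2})^{1/2}$ of $v$, which proves (b). ∎

### A.4 Proof of Theorem 4.6

Let $R$ be the total rate. We may assume $R\le2\log T$. Fix an integer $q\ge3$ and a number $\tau\in(0,1/2)$. Constants may now depend on both. Put
$$s=\min\{T,\log(1/\varepsilon)\},\quad\delta=T^{-2/(q+1)},\quad N=T-\lceil T/\log T\rceil,\quad T_1=N+2\ell .$$

Give worker $p$ independent uniform vectors $X_{p,j}\in[0,1]^N$, one for each coordinate $j$. In coordinate $j$, its first $T_1$ gradients are $\ell$ copies of $\gamma$, then the entries of $\gamma\mathbf 1+\delta X_{p,j}$, then $\ell$ more copies of $\gamma$. Let $\bar X_j$ be the average of the $X_{p,j}$ over workers. The reference weight $W_j=w_{T_1,j}$ is a function of $\bar X_j$. The remaining gradients are specified in Step 2.

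**Step 1: $W_j$ is close to a curved polynomial of low rank.** Index $x\in[0,1]^N$ by the steps $\ell+1,\dots,\ell+N$, and extend it by zero. Put $x^t=(x_t,\dots,x_{t-\ell+1},0,\dots)\in\mathcal H$. Let $u_q$ be the degree-$q$ Taylor polynomial of $u(\gamma\mathbf 1+\cdot)$ at zero, and define
$$P(x)=w_{\ell,j}+\sum_{t=\ell+1}^{T_1}u_q(\delta x^t).$$
At $x=\bar X_j$, the true history at these steps is within $C\rho^\ell$ of $\gamma\mathbf 1+\delta x^t$. Hence
$$|W_j-P(\bar X_j)|\le CT(\delta^{q+1}+\rho^\ell)\le C/T.\tag{9}$$
On the cube, $P$ varies by at most $CT$. Each summand involves at most $\ell$ variables, so $P(x+y)$ is a sum of at most $k=T(\ell+1)^q$ products.

Let $e_i$ be the $i$th coordinate sequence, which has norm $\rho^i$. Put
$$a_i=\sum_{l\ge0}\nabla^2u(\gamma\mathbf 1)[e_l,e_{l+i}],$$
and let $A$ be the symmetric $N\times N$ Toeplitz matrix with these diagonals. At distance $i$ from the diagonal, the entries of $\delta^{-2}\nabla^2P(x)-A$ are bounded by $C(\delta\rho^i+\rho^{\max(i,\ell)})$. Summing along rows gives, uniformly on the cube,
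$$\|\delta^{-2}\nabla^2P(x)-A\|_{\rm op}\le C(\delta+\ell\rho^\ell)=o(1).\tag{10}$$

The symbol $a_0+2\sum_{i\ge1}a_i\cos(i\omega)$ is real analytic, because $|a_i|\le C\rho^i$. Its value at $0$ is $\phi''(\gamma)\neq0$, so it has finitely many zeros in a period. By Szegő's theorem, there is $\mu>0$ such that, for large $T$, the matrix $A$ has $m\ge(1-\tau)N$ eigenvalues of modulus at least $\mu$.

Let $E$ be the span of the corresponding eigenvectors. Integrating (10) along segments shows that, on every slice of the cube parallel to $E$, the gradient of $P$ along $E$ expands distances by at least $\mu\delta^2/2$.

**Step 2: the forward weights certify $W_j$.** Take $h=1$ as the unit and drop the index $j$. After step $T_1$, all workers receive the same gradients, chosen from the earlier forward weights. The construction runs in all coordinates in parallel.

Let $o_t$ be the displacement since step $T_1$ that these gradients would cause if $\bar X$ were zero. It can be computed from the forward weights. By fading memory,
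$$|w_t-W-o_t|\le C\rho^\ell .$$

Choose $\gamma'\in(-1,1)$ with $\phi(\gamma')\ne0$. For $\vartheta\in[0,1]$, feed the gradient $\vartheta\gamma'$ for $k_0$ steps, followed by zeros. Since $u(0)=0$, the displacement $o_t$ then converges geometrically, and its limit is continuous in $\vartheta$. The limits for $\vartheta=1$ and $\vartheta=0$ differ by $k_0\phi(\gamma')+O(1)$, whatever the earlier history. For a large constant $k_0$, the limit can therefore be given any residue modulo 1.

Thus, for any number $y$, after $k_0+\ell$ steps we can *hold at $y$* for as long as we wish. This means that
$$|w_t-i-(W-y)|\le C\rho^\ell$$
for a known integer $i$. Under (2), an output above $i$ proves that $w_t>i$, and an output below $i$ proves that $w_t<i$.

We maintain an interval $[a,a+\Delta]$ containing $W$, starting with $[\tilde w_{T_1}-1,\tilde w_{T_1}+1]$. Hold at $a+\Delta/3$ and then at $a+2\Delta/3$, each for $\lceil12\ln T/\Delta\rceil$ steps.

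- If the first hold shows an output above its integer, keep $[a+\Delta/4,a+\Delta]$.
- Otherwise, if the second shows an output below its integer, keep $[a,a+3\Delta/4]$.
- Otherwise, declare failure.

Stop when $\Delta\le\log^3T/T$, and call the midpoint $\hat W$. After stopping or failing, feed zeros. The procedure takes $O(T/\log^2T)\le T-T_1$ steps, and $C\rho^\ell\le\Delta/12$ throughout.

In the reference run, the interval always contains $W$. At each stage, one of the two holds produces the required output with probability at least $\Delta/12$ per step. So failure has probability $O(\log T/T)$.

Now use $\varepsilon$-losslessness and (9), with $D=C\log^3T/T$. Under the protocol, every coordinate $j$ satisfies
$$\Pr(\text{failure})=o(1),\qquad\Pr\big(\text{no failure and }|P(\bar X_j)-\hat W_j|>D\big)\le\varepsilon.\tag{11}$$

**Step 3: conditioning on the transcript.** Let $\Pi$ consist of the transcript and the public randomness. It determines $\hat W_j$ and whether failure occurs. Each message depends only on public information and the sender's own vectors, so the workers' inputs are independent given $\Pi$.

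The $X_{p,j}$ are independent and transcripts are prefix-free. Hence $\sum_{p,j}I(X_{p,j};\Pi)\le RndT$. Choose a coordinate $j$ and two workers whose vectors $X,Y$ in that coordinate satisfy
$$I(X;\Pi)+I(Y;\Pi)\le2RT .$$

Write $X=X'+X''$ with $X'\in E$ and $X''\perp E$. Let $f$ be the density of $X'$ given $(\Pi,X'')$, and let $H_c$ denote differential entropy. We have $H_c(X)=0$. The covariance of $X''$ on $E^\perp$ is $\frac1{12}$ times the identity, so $H_c(X'')\le N$. Therefore
$$\mathbb E\log f(X')=I(X;\Pi)+H_c(X''\mid\Pi)\le I(X;\Pi)+N .$$

The vector $X'$ lies in a ball of radius $\sqrt N$ in $E$, whose volume is at most $C^N$. So $\Pr(f(X')\le2^{-y})\le C^N2^{-y}$, and the negative part of $\log f(X')$ has mean $O(N)$. The integer label $L_X=\lceil\max\{0,\log f(X')\}\rceil$ thus satisfies
$$\mathbb EL_X\le I(X;\Pi)+CT,\qquad H(L_X)\le\log\big(e(1+\mathbb EL_X)\big)=O(\log T).$$
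Given $(\Pi,X'',L_X)$, the density of $X'$ is at most
$$M_X=2^{L_X}/\Pr(L_X\mid\Pi,X'')\ge1 .$$

Define $Y',Y'',L_Y,M_Y$ in the same way. Let $\mathcal G$ be generated by $\Pi,X'',Y'',L_X,L_Y$ and the inputs of the other workers. Given $\mathcal G$, the vectors $X'$ and $Y'$ are independent, with densities at most $M_X$ and $M_Y$. Moreover,
$$\mathbb E\log(M_XM_Y)\le2RT+CT.\tag{12}$$

**Step 4: applying Theorem 4.8.** By (11) and Markov's inequality, there is an event in $\mathcal G$, of probability $1-o(1)$, on which there is no failure and
$$\Pr\big(|P(\bar X_j)-\hat W_j|>D\mid\mathcal G\big)\le\sqrt\varepsilon\le2^{-s/2}.$$

On this event, $\bar X_j=(X'+Y'+z_0)/n$ for a $\mathcal G$-measurable vector $z_0$. Apply Theorem 4.8 to $z\mapsto P((z+z_0)/n)$ on $E$, with
$$\Omega=\{z\in E:(z+z_0)/n\in[0,1]^N\},\qquad\nu=\frac{\mu\delta^2}{2n^2},\qquad V=CT .$$

If $s<\log^2T$, use part (a). Otherwise, use part (b) with $\theta^2=s/(8T)$. Its second term is then at most $CT2^{-s/8}\le D$. Since $m\ge T/3$ and $k=T^{1+o(1)}$, both cases give
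$$D\ge T^{-o(1)}\,\delta^2\sqrt{Ts}\,(M_XM_Y)^{-1/m}.$$
Substituting the values of $D$ and $\delta$,
$$\log(M_XM_Y)\ge m\Big(\tfrac32\log T+\tfrac12\log s-\tfrac4{q+1}\log T-o(\log T)\Big).$$

Off the event, the left side is nonnegative. Take expectations, and use (12) together with $m\ge(1-\tau-o(1))T$. This yields
$$R\ge(1-\tau)\Big(\tfrac34\log T+\tfrac14\log s-\tfrac2{q+1}\log T\Big)-o(\log T).$$
Since $\tau$ can be arbitrarily small and $q$ arbitrarily large, the theorem follows. ∎
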